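# Tight Bounds on the Rate of Wireless Median Computation with Power Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The median is the standard example of an aggregate whose partial results cannot be merged on the way to the sink. We determine how often a wireless network can compute it. The setting is the physical (SINR) model in the plane with path-loss exponent $\alpha>2$, global power control, a TDMA schedule fixed in advance, and shared randomness. Readings and packets have $\Theta(\log n)$ bits.

Every network of $n$ nodes and length diversity $\Delta$ can compute exact medians at rate
$$\Omega\big(1/\log\log\min\{n,\log\Delta\}\big).$$
For $\Delta$ polynomial in $n$ this is $\Omega(1/\log\log\log n)$, whereas the previous method, binary search over a spanning tree, gives $\Omega(1/(\log n\log^*n))$.

The bound is optimal. For every $\Delta\ge n$ there is a network of diversity at most $\Delta$ on which no scheme does asymptotically better, even with interaction and coding across measurements. In contrast, uniformly random networks support a constant rate with high probability.

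## 1 Introduction

A sensor network measures repeatedly, and each round of measurements, or *frame*, must be summarized at a sink. The *rate* is the number of frames handled per time slot. For a compressible function such as the sum, each link of a spanning tree carries one packet per frame. Halldórsson and Tonoyan [10] showed that the minimum spanning tree then achieves rate $\Omega(1/\log^*\Delta)$, where $\Delta$ is the ratio of the largest to the smallest distance between nodes.

Their paper leaves other functions to future work and singles out the median. It suggests binary search, with one counting aggregation per comparison. For readings of $\Theta(\log n)$ bits, this puts $\Theta(\log^2n)$ bits on a link, and so brings back the logarithmic loss that had been removed for sums.

Much of this traffic looks unnecessary. The first comparison is usually settled by the leading digits of a count. Later comparisons need more precision, but they concern fewer readings. How much of the loss is inherent?

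**Our Contribution.** We answer this up to constant factors, for randomized schemes with global power control and with readings and packets of $\Theta(\log n)$ bits.

- Every planar network computes exact medians at rate $\Omega(1/\log\log\min\{n,\log\Delta\})$ (Theorem 1).
- For every $\Delta\ge n$, this is the best possible worst-case rate for schemes with a fixed schedule. The contents of the packets are unrestricted, so block coding does not help (Theorem 3).
- Uniformly random networks achieve a constant rate with high probability (Theorem 5).

The protocol has two ingredients. Power control lets the network imitate a tree of height $O(\log\Delta)$ in which every edge has constant capacity. On a tree of height $H\ge\log n$, we then find the median with $O(\log n\log\log H)$ expected bits per edge.

The impossibility result cannot come from a single cut, since two parties can find a median with $O(\log n)$ bits [14]. We instead prove a direct-sum theorem for computing many medians on a path. We then pack many small instances into one large instance whose geometry has small diversity.

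**Related Work.** Giridhar and Kumar [6] studied the rate of computing symmetric functions, including the median, over a fixed finite alphabet. There the whole histogram has $O(\log n)$ bits, which is no longer true for our readings. Worst-case deployments were introduced by Moscibroda and Wattenhofer [16]. The rate for compressible functions was later raised to $\Omega(1/\log n)$ [9] and to $\Omega(1/\log^*\Delta)$ [10].

Patt-Shamir [18] computes the exact median with $O(\log^2n)$ bits per node, and uses approximate counts to find approximate medians. We know of no better published bound for exact medians on general trees. Quantile summaries [7, 20] give approximate answers. The running time of a single selection has been studied for general graphs [13] and for gossip [8].

Several of our tools have precedents:

- The schedule uses Kesselheim's feasibility condition [12], time-sharing among aggregation trees [1], random delays [15], and a measure on nested nets of the kind used by Wu [21].
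- The tree protocol uses dyadic prefix sums [5] and retains rounding errors, as in compensated summation [11].
- The lower bound draws on the accumulation of distortion in lossy summation [22], on the information measures developed for the coin problem [3, 4], and on charging disjoint costs to different scales [17]. Nested instances of the median appear in [2, 13].

**Roadmap.** Sec. 2 defines the model. Sec. 3 gives the protocol and Sec. 4 proves it optimal. Sec. 5 treats random networks. Two technical lemmas are proved in the Appendix.

## 2 Model and Problem

**Network and links.** The nodes are $n$ points in the plane, one of which is the sink. Logarithms are binary, $L=\lceil\log n\rceil$, and $n$ exceeds a suitable constant. A link $i$ has a sender $s_i$, a receiver $r_i$ and length $l_i=d(s_i,r_i)$. We write $d(i,j)$ for the least distance between an endpoint of $i$ and an endpoint of $j$, and similarly $d(p,j)$ for a point $p$.

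**Feasibility.** Fix $\alpha>2$, $\beta>0$ and noise $\nu\ge0$. A set $S$ of links is *feasible* if there are powers $P(i)>0$ such that
$$\frac{P(i)}{l_i^\alpha}\ge\beta\Big(\nu+\sum_{j\in S\setminus\{i\}}\frac{P(j)}{d(s_j,r_i)^\alpha}\Big)\qquad\text{for all }i\in S.$$

**Lemma 1** (Kesselheim [12, Theorem 3]). *Let $c_0=1/(4\cdot3^\alpha(4\beta+2))$. A set $S$ is feasible if every $i\in S$ satisfies*
$$\sum_{j\in S\setminus\{i\}:\ l_j\le l_i}\big(l_j/d(i,j)\big)^\alpha\le c_0.\tag{1}$$

We call $S$ *sparse* if (1) holds with $c_0/2$ in place of $c_0$.

**Schemes and capacity.** In each frame, every node has a reading in $\{0,\dots,2^b-1\}$, where $L\le b=O(L)$. The *median* is the reading of rank $\lceil n/2\rceil$. A packet holds $\Theta(L)$ bits.

A *scheme* for $N$ frames uses a sequence of $T$ feasible sets, fixed in advance. In each slot, every scheduled link carries one packet. This packet is an arbitrary function of the sender's readings in all frames, the packets it has received, and a shared random string.

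A rate $\rho$ is *achievable* if there are schemes with $N\to\infty$ and $N/T\ge\rho$ in which, on every input, the sink outputs all $N$ medians with probability $1-o(1)$. The *median capacity* is the supremum of the achievable rates. Hidden constants may depend on $\alpha$, $\beta$ and the constants in the reading and packet sizes.

**From one frame to a rate.** For positive results it suffices to treat one frame. Our single-frame protocols work in synchronous rounds. Their messages are self-delimiting and of bounded length, and receivers know when to expect them.

**Lemma 2.** *Let $\varphi_i$ be the probability that link $i$ belongs to some random feasible set. Suppose a randomized protocol always finds the median of one frame. Suppose also that, uniformly over inputs, its number of rounds has an exponential tail and it sends at most $\Lambda\varphi_i$ expected bits over each link $i$. Then the median capacity is $\Omega(L/\Lambda)$.*

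*Proof.* Keep the network fixed, let $N=W^2\to\infty$, and use $2W$ epochs. Each frame starts in an independent uniformly random epoch among the first $W$. It then performs one round per epoch, with its own coins. With probability $1-o(1)$, all frames finish.

The traffic on link $i$ in one epoch is a sum of independent bounded variables, with expectation at most $W\Lambda\varphi_i$. By the Chernoff bound, with probability $1-o(1)$ it is at most $2W\Lambda\varphi_i$ for all links and epochs. An epoch of $O(W\Lambda/L)$ slots carries this traffic if the slots are divided among the feasible sets in proportion to their probabilities. ∎

## 3 Median Protocol

**Theorem 1.** *Every planar network of $n$ nodes and length diversity $\Delta$ has median capacity $\Omega(1/\log\log\min\{n,\log\Delta\})$.*

We separate interference from computation by means of a virtual tree. Each of its vertices is simulated by a node, its *host*, which is drawn afresh for each frame.

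**Lemma 3.** *For every planar network there exist:*

- *a rooted tree of height at most $\min\{n,O(1+\log\Delta)\}$ whose leaves are the nodes;*
- *a random assignment of hosts to its vertices, in which each leaf hosts itself;*
- *a random sparse set $S$.*

*For every link $i$, they satisfy $\Pr[i\in S]=\Omega(\mu_i)$, where $\mu_i$ is the expected number of tree edges, taken in either direction, that the hosts map to $i$.*

The key theorem concerns communication on a tree and involves no interference.

**Theorem 2.** *Let the readings be held by the leaves of a rooted tree of height at most $H$, where $L\le H\le n$. There is a randomized protocol, always correct, by which all vertices learn the median using $O(L\log\log H)$ expected bits per edge. It consists of broadcasts and convergecasts, whose number has an exponential tail.*

*Proof of Theorem 1.* Run the protocol of Theorem 2 on the tree of Lemma 3. A planar network has $\Delta=\Omega(\sqrt n)$, so we can take $H=O(\min\{n,\log\Delta\})$. Link $i$ carries $O(\mu_iL\log\log H)$ expected bits, and Lemma 2 applies. ∎

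### 3.1 Relevant Issues

**Other quantiles.** The protocols work unchanged for any prescribed rank.

**Rate vs. latency.** We optimize only the sustained rate. Lemma 2 uses large batches, and the schedule is computed centrally.

**Power limitations.** The virtual tree has long links. We therefore need global power control with no upper limit on power, and we make no claim for oblivious power.

### 3.2 A Shallow Tree with Moving Hosts

We prove Lemma 3. Scale the smallest distance to 1. Let $U_0$ be the set of nodes, and let $U_h$ be a maximal subset of $U_{h-1}$ with mutual distances at least $4^h$. For $z\in U_h$, the parent of the level-$h$ vertex $(z,h)$ is $(z',h+1)$, where $z'$ is a point of $U_{h+1}$ nearest to $z$.

Every vertex has $O(1)$ children, and for $h\ge1$ the children of $(z,h)$ include $(z,h-1)$. The leaves below $(z,h)$ lie within distance $\frac43 4^h$ of $z$.

A vertex is *branching* if it has at least two children. The virtual tree consists of the leaves and the branching vertices, each joined to its nearest branching proper ancestor. Its height is as claimed. The host of a vertex is the leaf reached by repeatedly moving to a uniformly random child. Different vertices choose independently.

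**Claim 1.** *If nodes $p,p'$ satisfy $4^g\le d(p,p')<4^{g+1}$, then $p$ has a branching ancestor at a level in $[g,g+3]$.*

*Proof.* Suppose not. Then the ancestors of $p$ at levels $\max\{g-1,0\},\dots,g+3$ all have the same point $z$, and $d(p,z)\le4^g/3$. The level-$(g+2)$ ancestor of $p'$ is within distance $(\frac{64}3+4+\frac13)4^g<4^{g+3}/2$ of $z$. Its parent is therefore $(z,g+3)$. Hence $p'$ lies below $(z,\max\{g-1,0\})$, which gives $d(p,p')<4^g$, a contradiction. ∎

Let $t(p,h,h')$ be the number of branching ancestors of $p$ at levels in $(h,h']$. Fix a large constant $\gamma\ge4$, and then a small constant $\eta>0$.

Each directed tree edge is *offered* independently with probability $\eta$, with freshly drawn hosts. This gives a link $i$. Its *level* $h_i$ is that of the upper end of the edge, so $l_i\le3\cdot4^{h_i}$. We discard an offered link $j$ if another offered link $i$ with $h_i\ge h_j$ has an endpoint $p$ such that
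$$d(p,j)<\gamma\,4^{h_j}\,2^{t(p,h_j,h_i)}.\tag{2}$$
The set $S$ consists of the surviving links, omitting those of length zero, which need no transmission.

*Survival.* Condition on $j$ being offered with given endpoints. Fix a value $t$ of the exponent in (2), and put $g=h_j+\lfloor t/2\rfloor$. The points $p$ that can satisfy (2) lie below $O(\gamma^2)$ vertices $y$ of level $g$.

For such a $y$, the upper end of $i$ must be its $s$-th branching proper ancestor for some $s\ge t/2$, where $s=0$ means $y$ itself. Each $s$ corresponds to $O(1)$ directed edges. A given endpoint of such an edge falls below $y$ with probability at most $2^{1-s}$.

Thus $j$ is discarded with probability $\sum_tO(\eta\gamma^22^{-t/2})\le1/2$. Two offers of the same link cannot both survive, so $\Pr[i\in S]\ge\eta\mu_i/2$ for every link $i$.

*Sparsity.* Fix $i\in S$ and an endpoint $p$ of $i$. It suffices to show that
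$$\sum_{j\in S\setminus\{i\}}\big(4^{\min\{h_i,h_j\}}/d(p,j)\big)^\alpha=O(\gamma^{-2}).$$
Links of level above $h_i$ are at distance at least $\gamma4^{h_i}$ from each other and from $p$. Summing over annuli, they contribute $O(\gamma^{-\alpha})$.

Now take a level $h\le h_i$ that occurs in $S\setminus\{i\}$, and let $D_h$ be the distance from $p$ to the nearest link of that level in $S\setminus\{i\}$. These links are $\gamma4^h$ apart, and $D_h\ge\gamma4^h2^{t(p,h,h_i)}$. They therefore contribute $O(\gamma^{-2})(4^h/D_h)^{\alpha-2}$.

By Claim 1, $p$ has a branching ancestor at a level $g'>h$ with $4^{g'}\le64D_h$. Put $g=\min\{g',h_i\}$ and $s=t(p,g,h_i)$. Then
$$4^h/D_h\le\min\{2^{-s},\,64\cdot4^{h-g}\}\le8\cdot2^{-s/2}\,2^{-(g-h)}.$$
Since $g$ is the level of a branching ancestor of $p$, the pair $(s,g-h)$ of nonnegative integers determines $h$. As $\alpha>2$, the sum over $h$ is $O(\gamma^{-2})$. ∎

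### 3.3 Proof of the Key Theorem

Define
$$e(\theta)=\#\{\text{readings smaller than }\theta\}-\lceil n/2\rceil+\tfrac12 .$$
This function is nondecreasing and $|e|\ge1/2$. The median is the integer $\theta$ with $e(\theta)<0<e(\theta+1)$.

Put $q=\lceil\log H\rceil$ and $\varepsilon=2^{-q}/64$. We perform binary search in phases of $q$ steps. Within a phase we count by sampling. Between phases we use deterministic rounded sums, which are cheap because the tree is shallow.

**Sampling.** The operation $\mathrm{Sample}(\theta,\theta',m,\zeta)$, for an integer $m\ge1$ and $0<\zeta<1$, estimates $d=e(\theta')-e(\theta)$. Let $\kappa=8q/\zeta^2$. Each of the $|d|$ readings between the two thresholds marks itself with probability $p=\min\{1,\kappa/m\}$. A convergecast counts the marks, capping all sums at $\lceil2\kappa\rceil$. Dividing by $p$ and attaching the sign of $\theta'-\theta$ gives $\hat d$.

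This costs $O(\log(q/\zeta))$ bits per edge. With probability at least $1-1/(8q)$,
$$|\hat d-d|\le\zeta m\ \text{ if }|d|\le m,\qquad|\hat d|\ge(1-\zeta)m\ \text{ if }|d|>m.\tag{3}$$
The first case is Chebyshev's inequality, and on that event the cap is inactive. The second follows by stochastic domination from the case $|d|=m$.

**Flushing.** Suppose each non-root vertex holds a signed integer *balance* and the root holds a *register*. A *flush* proceeds from the leaves upward. Each vertex adds its children's messages to its balance. It sends the leading $3q+13$ binary digits of the result, with sign and exponent, and keeps the remainder. The root adds what it receives to the register.

A flush preserves the register plus the sum of the balances. The remainder at a vertex is at most $2^{-3q-12}$ times the total absolute balance that its subtree had. Each vertex lies in at most $H\le2^q$ such subtrees. So a flush multiplies the total absolute balance by at most $\varepsilon^2$. All numbers below are $O(n)$, so a flush costs $O(q+\log L)=O(q)$ bits per edge.

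**The state.** Between phases, all vertices know a dyadic interval $[lo,hi)$, a threshold $a$ called the *anchor*, and a power of two $m$. The root has a register $\hat e$. We maintain
$$e(lo)<0<e(hi),\qquad|e(a)|\le m,\qquad\hat e+\sum\text{balances}=e(a),\qquad\sum|\text{balances}|\le\varepsilon m.\tag{4}$$
Initially $[lo,hi)=[0,2^b)$, $a=0$, $m=2^L$, $\hat e=e(0)$, and all balances are zero.

**The search.** Put $m_s=2^{-s}m$, $a_0=a$, $\hat e_0=\hat e$ and $s=0$. Perform the following step $q$ times, or until $hi-lo=1$. The root broadcasts each decision.

Let $\theta$ be the midpoint of the interval, and compute
$$\tilde e=\hat e_s+\mathrm{Sample}(a_s,\theta,4m_s,1/64).$$

1. If $|\tilde e|>m_s/4$, set $hi=\theta$ when $\tilde e>0$ and $lo=\theta$ otherwise.
2. Otherwise increase $s$ by one and set $a_s=\theta$. Abandon the phase if $m_s<1/2$. With $w$ the largest power of two dividing $s$, compute
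$$\hat e_s=\hat e_{s-w}+\mathrm{Sample}\big(a_{s-w},a_s,2m_{s-w},2^{-2w}/(64q)\big).$$

The values $w$ for $s=1,\dots,q$ sum to $O(q\log q)$. Hence the search costs $O(q\log q)$ bits per edge.

**Claim 2.** *With probability at least $3/4$, all of the following hold. The phase is not abandoned. Every new endpoint $\theta$ has the correct sign of $e(\theta)$, and $|e(\theta)|\ge8\varepsilon m$. Every new anchor has $|e(a_s)|\le\frac34m_s$.*

*Proof.* At most $2q$ samples are taken, so with probability at least $3/4$ all of them satisfy (3). Assume this, and argue by induction over the steps.

The anchors so far satisfy $|e(a_{s'})|\le m_{s'}$. So the sample used to define $\hat e_{s'}$ has error at most $m_{s'+w'}/(32q)$, where $w'$ is the largest power of two dividing $s'$.

Unrolling $\hat e_s$ gives $\hat e_0$ plus at most $q$ such samples. Their indices $s'$ arise from $s$ by deleting its lowest one-bits, so each has $s'+w'>s$. Therefore
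$$|\hat e_s-e(a_s)|\le\varepsilon m+m_s/32\le m_s/16.$$

Let $d=e(\theta)-e(a_s)$. If $|d|>4m_s$, then $\tilde e$ and $e(\theta)$ both have the sign of $d$ and exceed $2m_s$ in absolute value. Otherwise $|\tilde e-e(\theta)|\le m_s/8$.

Thus in case 1 the sign is correct and $|e(\theta)|\ge m_s/8\ge8\varepsilon m$. In case 2 we have $\frac12\le|e(\theta)|\le\frac38m_s=\frac34m_{s+1}$. ∎

**The check.** The final endpoints, if they have changed, and the final anchor, if $s>0$, are now checked deterministically. For each such threshold $\theta$, give every reading between $a$ and $\theta$ a temporary balance equal to the sign of $\theta-a$. Flush these temporary balances into a copy of $\hat e$, and call the result $\bar e$. By (4),
$$|\bar e-e(\theta)|\le\varepsilon m+\varepsilon|e(\theta)-e(a)|\le2\varepsilon m+\varepsilon|e(\theta)|.\tag{5}$$

An endpoint passes if $\bar e$ has the required sign and $|\bar e|>2\varepsilon m$. The anchor passes if $|\bar e|\le\frac78m_s$.

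Since $2\varepsilon m\le m_s/32$, inequality (5) shows that a passing endpoint has the correct sign and a passing anchor has $|e(a_s)|\le m_s$. It also shows that all checks pass on the event of Claim 2.

If the phase is abandoned or a check fails, the old state is restored. Otherwise the phase is *accepted*. Each reading between $a$ and $a_s$ then adds the sign of $a_s-a$ to its permanent balance, and we flush. This leaves a total absolute balance of at most $3\varepsilon^2m\le\varepsilon m_s$. So (4) holds with anchor $a_s$ and scale $m_s$.

**The cost.** Invariant (4) always holds, so the output is correct. Each step of an accepted phase lowers $\log(hi-lo)+\log m$ by one. This quantity starts at $b+L$ and is at least $-1$, so $O(L/q)$ accepted phases suffice.

Each phase is accepted with probability at least $3/4$, whatever happened before, and costs $O(q\log q)$ bits per edge. The expected total is $O(L\log q)$. ∎

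## 4 Impossibility Results

**Theorem 3.** *For all sufficiently large $n$ and all $\Delta\ge n$, there is a planar network of $n$ nodes and length diversity at most $\Delta$ whose median capacity is $O(1/\log\log\min\{n,\log\Delta\})$. The bound holds even if each median only needs to be correct with probability $1/2$.*

The core of the proof concerns wired paths. A *path protocol* is a fixed sequence of steps. In each step, a prescribed node sends one bit to a prescribed neighbor. The bit may depend on the node's readings, the bits it has received, and shared randomness. The *load* is the largest number of bits sent over one edge.

**Theorem 4.** *Consider a path of $n$ nodes holding $N\ge1$ frames of readings from $\{0,\dots,n-1\}$. Suppose a path protocol lets some fixed node output each median correctly with probability at least $1/2$, on every input. Then its load is $\Omega(N\log n\log\log n)$.*

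The linear dependence on $N$ is essential, because we apply the theorem to a short path with many frames.

### 4.1 From Networks to Paths

*Proof of Theorem 3.* Let $k=\lfloor\min\{n^{1/20},\frac15\log\Delta\}\rfloor$. Split the nodes evenly into $k$ clusters. Place cluster $i$ on a unit grid inside the disk of radius $\sqrt n$ centered at $(4^i\sqrt n,0)$. The diversity is at most $4^{k+1}\sqrt n\le\Delta$.

*The network behaves like a path.* Fix the gap between two consecutive clusters. If $x$ lies before the gap and $y$ after it, then $|x|\le|y|/2$, so $|y|/2\le d(x,y)\le3|y|/2$. Two links $i,j$ crossing the gap in the same direction therefore satisfy
$$d(s_i,r_j)\,d(s_j,r_i)\le9l_il_j.$$
Under any powers, their two interference-to-signal ratios have product at least $9^{-\alpha}$, and hence sum at least $2\cdot3^{-\alpha}$.

If a feasible set contains $r$ such links, then $r(r-1)3^{-\alpha}\le r/\beta$, so $r=O(1)$. A scheme with $T$ slots thus yields a path protocol of load $O(TL)$ on $k$ nodes, each simulating one cluster.

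*Packing many medians into one.* Give the $k$ path nodes $t=\lfloor\log n/(10\log k)\rfloor$ small frames with readings in $\{0,\dots,k-1\}$. Appending node indices makes the readings in each frame distinct elements of $\{0,\dots,k^2-1\}$.

We build a multiset for each node, all of the same size, so that the element of a fixed rank in their union reveals all $t$ medians. Start with one common dummy element per node, and rank 1.

Suppose that multisets $X_i$ of size $s$ and the rank $\varrho$ encode some of the frames. Let node $i$ have reading $y_i$ in a further frame. Its new multiset consists of the following pairs, ordered lexicographically:

- all $(y,x)$ with $0\le y<k^2$ and $x\in X_i$;
- $(k^2-y_i)ks$ copies of $(y_i,-\infty)$;
- $y_iks$ copies of $(y_i,+\infty)$.

Let $y^*$ be the median of the $y_i$. The number of elements that precede all pairs $(y^*,x)$ of the first kind is
$$y^*ks+(\lceil k/2\rceil-1)k^3s+(k^2-y^*)ks=\lceil k/2\rceil k^3s.$$
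This does not depend on the input. So the element of rank $\lceil k/2\rceil k^3s+\varrho$ reveals both $y^*$ and the old element of rank $\varrho$.

Each frame multiplies the size by $k^2(k+1)$ and the number of possible values by at most $3k^2$. After $t$ frames, the union has at most $\sqrt n$ elements, from a range of at most $\sqrt n$ values. Give each multiset to nodes of the corresponding cluster. Give the remaining nodes fixed very small or very large readings, so that the desired rank becomes the median.

A scheme for $N$ frames now solves $Nt$ small frames on the path. By Theorem 4, $TL=\Omega(Nt\log k\log\log k)$. Hence $T=\Omega(N\log\log k)$. ∎

### 4.2 A Hard Distribution on the Path

The idea behind Theorem 4 is that errors add up along the path. To locate the median approximately, short stretches of the path must therefore reveal their counts to high precision. A longer stretch contains a heavier player, whose contribution at that precision depends on the location being sought. Its count must be revealed later, at a separate cost. This happens at $\Theta(\log\log n)$ scales.

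**Parameters.** Let $w_j=16^j\lceil3\log L\rceil$ and $M_j=2^{w_j}$. Let $J=\Theta(\log L)$ be the largest index with $w_J\le L/20$. Put
$$D=\lfloor L/2\rfloor,\qquad A=M_J^4,\qquad K=M_J,\qquad m_j=K/M_j,\qquad\delta=L^{-2}.$$
All $o(1)$ terms refer to $n\to\infty$ and are uniform in $N$ and $j$.

We group consecutive nodes into *players* $0,\dots,K$ and ignore communication inside a player. Edge $x$ joins players $x$ and $x+1$. The *level* of a player $x\ge1$ is the least $j\ge1$ such that $m_j$ divides $x$. At most $M_j$ players have level $j$.

**Cells.** Let $R_j=\lfloor D/(2w_j)\rfloor-1$, so that $w_jR_j\ge L/8$. The *cells of level $j$* are the dyadic intervals $u=[p,p+|u|)$ in $[0,2^D)$ of length $2^DM_j^{-2r}$, for $1\le r\le R_j$. Let $c_u$ be the center of $u$, and define the trapezoid
$$\psi_u(\theta)=\max\big\{0,\ \min\{\theta-p,\ p+|u|-\theta,\ |u|/M_j\}\big\}.$$
The *plateau* of $u$ is $[p+|u|/M_j,\ p+|u|-|u|/M_j)$. A cell is *flat* if it lies in the plateau of every larger cell of its level that contains it.

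**Inputs.** Frames are independent. In each frame, a player $x$ of level $j$ draws independent uniform values $\xi_x(u)\in\{0,\dots,M_j-1\}$, one for each level-$j$ cell. It sets
$$f_x(\theta)=AM_j^{-4}\sum_u\xi_x(u)\psi_u(\theta).$$
This function is integer-valued on integers and vanishes at $0$ and $2^D$. Since $R_j\le M_j$, its Lipschitz constant is at most $a_x=AM_j^{-2}$.

The player has $a_x2^D$ nodes. We give them readings in $[0,2^D)$ so that exactly $a_x\theta+f_x(\theta)$ are smaller than $\theta$. Note that
$$\sum_{x\text{ of level}>j}a_x\le2A/M_{j+1}\qquad(0\le j<J).\tag{6}$$

Player 0 holds $A-\sum_xa_x$ copies of each value in $[0,2^D)$. So far there are $A2^D\le n/4$ readings. The number of them below $\theta$ is
$$F(\theta)=A\theta+\sum_{x\ge1}f_x(\theta),$$
and the increments of $F$ lie in $[A/2,3A/2]$.

Player 0 also draws a uniform $z\in\{0,\dots,2^D-1\}$. It fills all remaining nodes with the values $-1$ and $2^D$, in such numbers that the median $\theta^*$ satisfies $F(\theta^*)\le Az<F(\theta^*+1)$. Adding 1 to every reading would put them in the required range.

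The players' inputs are independent. Put $f_0\equiv-Az$, and write $f_B=\sum_{x\in B}f_x$ for a set $B$ of players. The bounds on the increments of $F$ give two facts.

- **(F1)** $\Pr[\theta^*=\theta]\le2^{1-D}$ for every $\theta$.
- **(F2)** If $\theta^*\in u$, then $\big|Ac_u+\sum_{x=0}^Kf_x(c_u)\big|\le A|u|$.

**Preparing the protocol.** Fix the shared randomness so that the expected number of correct outputs is at least $N/2$. Then append a verification stage. The outputs are sent to everyone. The numbers of readings below and equal to each output are summed from left to right, and the verdicts are sent back.

This adds $O(NL)$ to the load. The transcript of any edge now determines each output, whether it is correct, and how many smaller readings lie to the left of the edge. Let $\Lambda$ be the new load. We may assume $\Lambda\le NL^2=N/\delta$, since otherwise we are done.

### 4.3 The Cost of Each Scale

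*Mark* the edges $x>0$ that are divisible by $m_0$. They cut the path into $M_0$ *sections*. We measure progress through an observer of the marked edges.

To make the observer's knowledge grow gradually, we insert extra steps just before each marked bit. In these steps its sender emits *signals* that no player sees. The *clock* $C_t$ is the list of marked bits and signals up to step $t$. The next two lemmas are proved in the Appendix.

**Lemma 4.** *The signals can be chosen so that each is a function of the upcoming bit, the clock and fresh randomness, and so that each symbol of the clock has conditional probability at least $1/4$ given the earlier ones.*

**Lemma 5.** *Cut the path along any set of edges, and condition on their transcripts up to step $t$. Then the inputs of the pieces are independent, and the law of each depends only on the transcripts on its boundary.*

*If all marked edges are cut, the pieces remain independent when we also condition on $C_t$. This does not change the law of a piece that contains no endpoint of a marked edge.*

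We also use the Kolmogorov–Rogozin inequality [19]. Let $Q(V,\lambda)=\sup_y\Pr[y\le V\le y+\lambda]$. For independent real variables $V_i$ and $0<\lambda\le\lambda'$,
$$Q\Big(\sum_iV_i,\lambda'\Big)\le C\,\frac{\lambda'}{\lambda}\Big(\sum_i\big(1-Q(V_i,\lambda)\big)\Big)^{-1/2},\tag{7}$$
where $C$ is an absolute constant.

**Gains.** Below, $H$ and $I$ denote entropy and mutual information. Define
$$h^{\to}(x,m)=\sum_\sigma H(\sigma\mid\text{earlier bits on edges }x\text{ and }x-m),$$
where $\sigma$ ranges over the bits sent rightward over edge $x$. Define $h^{\leftarrow}(x,m)$ in the same way for leftward bits, using edges $x$ and $x+m$. A nonexistent edge has an empty transcript.

Both quantities are nondecreasing in $m$. Indeed, conditioning on a nearer edge as well can only lower the entropy, and by Lemma 5 it makes the farther edge irrelevant.

For $1\le j<J$, an interval $B=\{y+1,\dots,y+m_j\}\subseteq\{1,\dots,K\}$ is *$j$-regular* if none of its players is congruent to 0 or 1 modulo $m_{j-1}$. There are at least $K/2$ such intervals, with equally many in each section. The *gain* of $B$ is
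$$g(B)=h^{\to}(y+m_j,m_j)-h^{\to}(y+m_j,m_{j+1})+h^{\leftarrow}(y,m_j)-h^{\leftarrow}(y,m_{j+1}).$$

**Proposition 1.** *For each $1\le j<J$, the average gain of a $j$-regular interval is at least $NL/40$.*

*Proof of Theorem 4.* By monotonicity and telescoping, the gains of all regular intervals, over all $j$, sum to at most
$$\sum_x\big(h^\to(x,m_1)+h^\leftarrow(x,m_1)\big)\le K\Lambda.$$
Proposition 1 gives $\Lambda\ge(J-1)NL/80$. Subtracting the $O(NL)$ bits of verification leaves $\Omega(NL\log L)$. ∎

*Proof of Proposition 1.* Fix $j$, and write $w,M,R$ for $w_j,M_j,R_j$. For a flat level-$j$ cell $u$, put $\lambda_u=A|u|M^{-5}$.

A regular interval $B$ contains exactly one player $P$ of level $j$, and all its other players have higher levels. We have
$$f_P(c_u)\equiv\lambda_u\xi_P(u)\pmod{M\lambda_u},\tag{8}$$
$$|f_B(\theta)-f_B(c_u)|\le\lambda_u\quad\text{for }\theta\text{ in the plateau of }u.\tag{9}$$
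To see this, note that the larger cells contribute a constant multiple of $M\lambda_u$ to $f_P$ on $u$. The smaller cells contribute zero at $c_u$ and at most $2\lambda_u/M$ elsewhere. By (6), the other players' total varies by at most $2\lambda_uM^{-11}$ on $u$.

**Births.** A *task* is a frame together with a flat level-$j$ cell. We also denote it by $u$. Let $E_u$ be the event that the output for this frame is correct and lies in the plateau of $u$.

By (F1), the median lies in the plateaus of all $R$ level-$j$ cells containing it, except with probability $4R/M=o(1)$. In that case all these cells are flat. Hence
$$(\tfrac12-o(1))RN\le\sum_u\Pr[E_u]\le RN.\tag{10}$$

Task $u$ is *born* at the first step $\tau_u$ at which $\Pr[E_u\mid C_t]\ge\delta$. This probability starts below $\delta$ by (F1). By Lemma 4, it lies in $[\delta,4\delta]$ at birth. The final clock determines $E_u$, so $E_u$ implies that $u$ is born. Also,
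$$\sum_u\Pr[u\text{ born}]\le RN/\delta.\tag{11}$$

**Estimates.** The two *ends* of $B$ are its first and its last $m_{j+1}$ players. At the birth of $u$, we estimate $f_{B'}(c_u)$ for each end $B'$ from the transcripts on the boundary of $B'$. The estimate is the midpoint of a most probable closed interval of length $\lambda_u$. Call $u$ *misestimated* for $B$ if either of the two intervals misses the true value.

Let $\hat f_u$ be $f_B(c_u)$ with the contributions of the ends replaced by their estimates, and put
$$Y_u=\lfloor\hat f_u/\lambda_u\rfloor\bmod M.$$
Order the born tasks by birth time, breaking ties in a fixed way. Let $Y_{<u}$ list the values that precede $Y_u$, and let $\mathbf Y_t$ list those born by step $t$.

Let $G_t$ consist of $C_t$ and the boundary transcripts of $B$ up to step $t$. The index $\infty$ denotes the final step. For $t\ge\tau_u$, let $\pi_u(t)$ be the conditional probability of the realized value of $Y_u$, given $G_t$ and $Y_{<u}$. Call $u$ *predictable* for $B$ if $\pi_u(\tau_u)>M^{-1/2}$.

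We first show that the gain pays for everything learned about $Y_u$ after its birth.

**Claim 3.** *For every regular $B$,*
$$g(B)\ \ge\ \sum_tI(\mathbf Y_t;G_{t+1}\mid G_t)\ =\ \mathbb E\sum_{u\text{ born}}\log\frac{\pi_u(\infty)}{\pi_u(\tau_u)}.$$

*Proof.* The history $G_t$ determines which tasks have been born, and in what order. By the chain rule, the $t$-th mutual information equals
$$\mathbb E\sum_{u:\tau_u\le t}\log\frac{\pi_u(t+1)}{\pi_u(t)}.$$
Summing over $t$ gives the equality.

Given $G_t$, the list $\mathbf Y_t$ is a function of the input of $B$. By Lemma 5, a symbol produced outside $B$ therefore contributes nothing.

Suppose next that a bit $\sigma$ leaves $B$ from its end $B'$. Let $G'$ be $G_t$ together with the transcript so far on the inner boundary edge of $B'$. Given $G'$, the bit $\sigma$ depends only on the input of $B'$, while $\mathbf Y_t$ depends only on the input of $B\setminus B'$. These inputs are conditionally independent, so $H(\sigma\mid G_t,\mathbf Y_t)\ge H(\sigma\mid G')$. By Lemma 5,
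$$I(\mathbf Y_t;\sigma\mid G_t)\le H(\sigma\mid\text{boundary of }B)-H(\sigma\mid\text{boundary of }B'),$$
where both transcripts are taken up to step $t$. These differences sum to $g(B)$. ∎

In Claims 4 and 5, probabilities also include a uniformly random choice of the regular interval $B$.

Fix a clock history $c$ at whose last step $u$ is born. Given $c$, whether $u$ is misestimated, or predictable, for $B$ depends only on the input of the section containing $B$. The sections are independent given $c$. So the fraction of intervals $B$ with the chosen property has variance at most $1/M_0$.

By Cauchy–Schwarz, for either property $\mathcal A$,
$$\big|\Pr[\mathcal A\mid c,E_u]-\Pr[\mathcal A\mid c]\big|\le(M_0\delta)^{-1/2}\le L^{-1/2}.\tag{12}$$

**Claim 4.** *Both $\Pr[u\text{ misestimated}\mid c,E_u]$ and $\Pr[u\text{ misestimated}\mid c]$ are $o(1)$.*

*Proof.* Fix a residue modulo $m_{j+1}$. Cut the marked edges and all edges with that residue. Condition on $c$ and on the transcripts of the cut edges up to the birth.

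At most $K/m_{j+1}=M^{16}$ of the pieces are ends of regular intervals. Let $Z$ be the conditional expected number of these whose estimate misses. By Lemma 5,
$$Z=\sum_{B'}\big(1-Q(f_{B'}(c_u),\lambda_u)\big),$$
where $B'$ ranges over these pieces and $Q$ refers to the conditional law.

By (F2) and (7) with $\lambda'=2M^5\lambda_u$, the event $E_u$ has conditional probability $O(M^5/\sqrt Z)$. So the expected number of misses, counted only when $E_u$ occurs, is at most
$$\min\{Z,\ O(M^{21}/\sqrt Z)\}=O(M^{14}).$$

Average over the transcripts, sum over the $K/M^{16}$ residues, and divide by $\Pr[E_u\mid c]\ge\delta$. Given $c$ and $E_u$, the expected number of misses is $O(KM^{-2}/\delta)=o(K)$.

Each piece is an end of at most two regular intervals, which proves the first statement. The second follows from (12). ∎

**Claim 5.** $\sum_u\Pr[E_u\text{ and }u\text{ predictable}]=o(RN)$.

*Proof.* First fix $B$. Let $n_{\rm b}$, $n_{\rm m}$ and $n_{\rm p}$ be the expected numbers of born, misestimated and predictable tasks. Let $\mathbf Y^\circ$ list the exact values $\lfloor f_B(c_u)/\lambda_u\rfloor\bmod M$ of the born tasks.

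Given $G_\infty$ and the inputs of all players other than $P$, equation (8) shows that $\mathbf Y^\circ$ determines the entries $\xi_P(u)$ of all born tasks. Given those other inputs, $G_\infty$ carries at most $2\Lambda$ bits of information about the input of $P$. This is because the clock depends on that input only through the two boundary transcripts of $B$. Each entry initially has entropy $w$, and an unborn entry retains at most $w$. Hence
$$H(\mathbf Y^\circ\mid G_\infty)\ge wn_{\rm b}-2\Lambda.$$

Unless $u$ is misestimated, $Y_u-Y_u^\circ\in\{-1,0,1\}$ modulo $M$. So the differences can be encoded with $2n_{\rm b}+wn_{\rm m}$ expected bits. The expression in Claim 3 is nonnegative, which gives
$$\mathbb E\sum_{u\text{ born}}\log\frac1{\pi_u(\tau_u)}\ \ge\ H(\mathbf Y_\infty\mid G_\infty)\ \ge\ wn_{\rm b}-2\Lambda-2n_{\rm b}-wn_{\rm m}.$$

The quantity $\log(M\pi_u(\tau_u))$ exceeds $w/2$ when $u$ is predictable. Its negative part has conditional expectation at most 1, since $Y_u$ takes at most $M$ values. Therefore
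$$\tfrac w2\,n_{\rm p}\le2\Lambda+3n_{\rm b}+wn_{\rm m}.$$

Now average over $B$. Using (11), Claim 4, $\Lambda\le N/\delta$ and $w\to\infty$, the average of $n_{\rm p}$ is $o(RN/\delta)$. At birth, $E_u$ has probability at most $4\delta$. By (12) and (10), the sum in the claim is at most
$$4\delta\cdot o(RN/\delta)+L^{-1/2}RN=o(RN).\qquad∎$$

To finish, fix $B$ and a born task $u$, and condition on $G_\infty$ and $Y_{<u}$. Let $\mu'$ be the resulting law of $Y_u$, and let $\mu$ be its law given $G_{\tau_u}$ and $Y_{<u}$. The term of $u$ in Claim 3 has conditional expectation $\mathrm{KL}(\mu'\|\mu)\ge0$.

The history $G_\infty$ determines whether $E_u$ holds. If it does, the verification stage also reveals $f_B(\theta^*)$. Let $\mathcal S$ be the set of residues $y$ modulo $M$ that are within 2 of $\lfloor f_B(\theta^*)/\lambda_u\rfloor$ and have $\mu(y)\le M^{-1/2}$. Then $\mu(\mathcal S)\le5M^{-1/2}$, and data processing gives
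$$\mathrm{KL}(\mu'\|\mu)\ge\mu'(\mathcal S)\,(w/2-3)-1.$$

By (9), $Y_u\in\mathcal S$ unless $u$ is misestimated or predictable. Combining (10) with Claims 3–5, the average gain is at least
$$(w/2-3)\big(\tfrac12-o(1)\big)RN-RN\ \ge\ wRN/5\ \ge\ NL/40.\qquad∎$$

## 5 Is Constant Rate Possible in Random Networks?

The hard networks consist of large clusters joined by narrow connections. A random network has more capacity at larger scales, and this removes the loss.

**Theorem 5.** *If $n$ nodes are placed independently and uniformly in a square, then with high probability the median capacity is $\Omega(1)$.*

*Proof.* Divide the square into a $2^g\times2^g$ grid of boxes, each expected to contain between $8\ln n$ and $32\ln n$ nodes. With high probability, every box is nonempty and has $O(L)$ nodes. Choose a *leader* in each box.

*Schedule.* Pick a random residue class of boxes modulo a large constant $x$ in both coordinates. With probability $1/2$, use in each of these boxes the random sparse set that Lemma 3 gives for its nodes. Otherwise, pick one of the four directions at random. In each of these boxes, use the link from its leader to the neighboring leader in that direction, if there is one.

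Let $s$ be the side of a box. The links chosen for one box satisfy $\sum_jl_j^\alpha=O(s^\alpha)$, by (1) applied to the longest of them. So all other boxes together add $O(x^{-\alpha})$ to any sum in (1), and the union is feasible. Each link between neighboring leaders is used with constant probability. Each link $i$ inside a box is used with probability $\Omega(\mu_i)$.

*Protocol.* Root the virtual tree of each box at its leader, and join the boxes by a quadtree. Run exact binary search on the resulting tree.

Call a reading a *candidate* if it lies in the current interval. In each of the $b$ steps, every vertex reports how the candidates below it split between the two halves. Its parent already knows their total. So it suffices to name the smaller part and its size $y$, using $O(\log(2+y))$ bits. The root then broadcasts which half to keep.

At least $y$ of these candidates are discarded in that step. By concavity, an edge with $n'$ readings below it carries $O(b\log(2+n'/b))$ bits in total. This is $O(L)$ inside a box, and $O((h+1)L)$ above a quadtree vertex of height $h$.

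*Routing.* Host each quadtree vertex at a uniformly random leader in its square. Route each of its messages along the sender's row and then along the receiver's column. For each height $h$, a given link between leaders can serve at most four tree edges, each with probability $O(2^{-h})$. Its expected load is
$$\sum_hO\big((h+1)2^{-h}L\big)=O(L).$$
Lemma 2 now applies with $\Lambda=O(L)$. ∎

## 6 Conclusion

With global power control, fixed schedules, randomization, and readings and packets of $\Theta(\log n)$ bits, the worst-case median capacity is $\Theta(1/\log\log\min\{n,\log\Delta\})$ for all $\Delta\ge n$. Almost all of the logarithmic cost of binary search can be avoided. What remains cannot be removed by coding, and it separates worst-case networks from random ones even at polynomial diversity.

We have not determined the median capacity of each individual network, the best rate under oblivious power, or the least latency at which the optimal rate can be sustained.

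## Appendix: The Clock

*Proof of Lemma 4.* Let $p$ be the probability, given the clock, of the less likely value of the upcoming marked bit. While $0<p<1/4$, emit a signal as follows. If the bit has the less likely value, emit 1. Otherwise emit 1 with probability $(1/2-p)/(1-p)$, and 0 with the remaining probability.

Given the clock, each signal is a fair coin. After a 0 the bit is known, and after a 1 the value of $p$ doubles. Once $p=0$ or $p\ge1/4$, the bit itself is sent, and each of its possible values has probability at least $1/4$.

There are finitely many histories, so the number of signals is bounded. Padding with constant signals makes all step numbers deterministic. ∎

*Proof of Lemma 5.* Given all inputs, the probability of a history is the product of the conditional probabilities of its symbols. Each symbol is produced by one piece. The state of that piece is determined by its own input and the earlier bits on its boundary.

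Grouping the factors by piece therefore writes the likelihood as a product, with one factor for the input of each piece. The prior is a product too, so the posterior is a product.

If the history contains no signals emitted by a piece, its factor is simply the indicator that its input is consistent with its boundary transcripts. This gives both statements about the conditional laws. ∎
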